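\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{mn}{Gaussian Multi-Bubble Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large\bf Order Effects over Sequences: Thresholds and Isoperimetry}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.}
A decision maker who stops on every sequence of alternatives, and does not always choose the same one, must be sensitive to the order of presentation. We ask how small this sensitivity can be. For i.i.d.\ sequences from a finite set, the \textit{order effect} of a rule is the expected number of interchanges of neighboring entries that would alter the choice. With two equally frequent alternatives, we prove a lower bound in terms of the horizon and the choice probabilities. The choice rules attaining it are exactly the threshold based stopping rules of Bhardwaj and Chatterjee that use the whole horizon. With any fixed number of equally frequent alternatives, or two alternatives of any positive frequencies, threshold rules are asymptotically optimal among all stopping rules with the same horizon and the same positive limiting choice probabilities. The least order effect at horizon $k$ is then of order $k^{-1/2}$, and we obtain its constant from the Gaussian multi-bubble theorem. A square-root lower bound also holds in terms of the expected stopping time.

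\medskip\noindent
{\bf Keywords:} stopping rules, order effects, sequences, isoperimetry

\medskip\noindent
{\bf JEL Classification Numbers:} D01, D83, D91
}

\section{Introduction}

\citet{BC} model a decision maker (DM) who receives alternatives, such as recommendations, one after another and has to stop on every infinite sequence. Their Reduction Lemma shows that such a DM has a \textit{horizon}: there is a $k$ such that only the first $k$ entries ever matter. One of their two choice procedures is \textit{threshold based stopping} (TBS). Each alternative has a quota, and the first one to appear that many times is chosen. Their characterization of TBS uses an axiom which says, among other things, that interchanging the chosen alternative with its predecessor leaves the choice intact.

That axiom restricts the direction in which an interchange can move the choice. We ask instead \textit{how often} an interchange moves it. Which of two consecutive recommendations arrives first is usually an accident, and the DM may prefer that her choice not turn on it. She cannot have this completely, because repeated interchanges can carry any entry past the horizon. How close can she come, and which rule should she use?

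We draw the entries independently from a fixed distribution and define the \textit{order effect} of a rule as the expected number of neighboring pairs whose interchange would alter the choice. A rule that almost always chooses the same alternative can have a tiny order effect, so we compare rules with the same choice probabilities. No monotonicity or symmetry is imposed on the rules being compared.

Our first result concerns two equally frequent alternatives. It is a lower bound on the order effect at every horizon $k$. A choice rule attains the bound if and only if it is a TBS rule whose two quotas sum to $k+1$. This characterizes TBS by an optimality property.

Our second result concerns $m$ equally frequent alternatives, with $m$ fixed and the horizon growing. For any positive limiting choice probabilities, TBS rules have asymptotically the least order effect. When all alternatives are to be chosen equally often, the least order effect is asymptotic to
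\[
\frac{e_m}{\sqrt{mk}},
\]
where $e_m$ is the expected maximum of $m$ independent standard normal variables. The proof turns an arbitrary stopping rule into a partition of a Gaussian space whose perimeter is controlled by the order effect, and then applies the multi-bubble theorem of \citet{MN}. It gives a lower bound for all positive frequencies, which we also show to be sharp whenever there are two alternatives.

The obvious competitor is to read exactly $k$ entries and choose the most frequent one. This rule ignores the order within its sample. Yet with $m\ge3$ equally frequent alternatives, its order effect is asymptotically $2(m-1)/m$ times that of TBS. Endogenous stopping therefore improves the constant. Our third result shows that it cannot improve the rate, even if the DM is charged only for her expected stopping time.

Section \ref{sec:setup} defines the order effect. Sections \ref{sec:two} and \ref{sec:many} treat two and many alternatives, and Section \ref{sec:time} treats expected stopping times. Section \ref{sec:lit} discusses earlier work and what remains open. Two proofs are in the Appendix.

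\section{Setup and the Order Effect}\label{sec:setup}

\subsection{Stopping rules}

We use the framework of \citet{BC}. Let $X$ be a set of $m\ge2$ alternatives, with $m$ finite. For $S\in X^\NN$, write $S|_k$ for the segment formed by its first $k$ entries and $a\cdot S$ for the sequence obtained by placing $a\in X$ in front of it.

\begin{defn}
A map $d:X^\NN\to X$ is a stopping rule if for every $S$ there is an integer $k\ge0$ such that $d$ is constant on the sequences beginning with $S|_k$. The least such $k$ is the stopping time $k_d(S)$. The rule has horizon $k$ if $k_d(S)\le k$ for all $S$. It is a choice rule if $d(S)$ always appears in $S$.
\end{defn}

A horizon is only an upper bound. By the Reduction Lemma \citep[Theorem 1]{BC}, every stopping rule has a finite horizon. We allow $k=0$, which occurs only for constant rules. Our lower bounds hold for all stopping rules, whether or not they are choice rules.

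\begin{defn}
The TBS rule with quotas $(n_x)_{x\in X}\in\NN^X$ chooses the alternative $x$ whose $n_x$-th appearance comes first.
\end{defn}

This is a choice rule with horizon $1+\sum_x(n_x-1)$. In the original description by weights and a threshold, $n_x$ is the number of appearances that $x$ needs for its cumulative weight to reach the threshold.

\subsection{The order effect}

From now on the entries of $S$ are independent with a common distribution $q$, where $q_x>0$ for all $x$. We call $q_x$ the \textit{frequency} of $x$. The \textit{choice probabilities} of $d$ are $\mu_x(d)\coloneqq\PP(d(S)=x)$. Let $\hat S^j$ be the result of interchanging entries $j$ and $j+1$ of $S$, and let $\tilde S^j$ be the result of deleting entry $j$.

\begin{defn}
The order effect of a stopping rule $d$ is
\[
\Omega(d)\coloneqq\sum_{j\ge1}\omega_j(d),\qquad\text{where }\ \omega_j(d)\coloneqq\PP\big(d(S)\ne d(\hat S^j)\big).
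\]
\end{defn}

If $d$ has horizon $k$, the terms with $j>k$ vanish. To illustrate, let $q$ be uniform. Choosing the first entry has order effect $1-1/m$. Choosing the best of the first $k$ entries under a fixed ranking has order effect at most $(1-1/m)^{k-1}$, but for large $k$ this rule nearly always returns the top alternative.

For $a\in X$, let $d_a(S)\coloneqq d(a\cdot S)$ be the rule that the DM follows after seeing $a$. If $d$ has horizon $k\ge1$, then $d_a$ has horizon $k-1$. Also $\mu(d)=\sum_aq_a\mu(d_a)$.

\begin{lemma}\label{lem:basic}
Every stopping rule $d$ satisfies
\begin{itemize}
\item[(i)] $\Omega(d)=\omega_1(d)+\sum_aq_a\Omega(d_a)$;
\item[(ii)] $\Omega(d)\ge\PP\big(d(S)\ne d(\tilde S^1)\big)\ge\frac12\sum_{a,x}q_a\,|\mu_x(d_a)-\mu_x(d)|$.
\end{itemize}
\end{lemma}

\begin{proof}
Conditioning on $S(1)$ gives $\omega_{j+1}(d)=\sum_aq_a\omega_j(d_a)$, which proves (i).

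For (ii), let $k$ be a horizon and perform the interchanges at $1,2,\dots,k$ in that order. The result agrees with $\tilde S^1$ in its first $k$ entries. Every intermediate sequence has the same distribution as $S$, so the $j$-th interchange alters the choice with probability $\omega_j(d)$. A union bound gives the first inequality. Given $S(1)=a$, the variables $d(S)$ and $d(\tilde S^1)$ have distributions $\mu(d_a)$ and $\mu(d)$. They differ with probability at least the total variation distance between these distributions, which gives the second inequality.
\end{proof}

Thus a small order effect limits how far the first entry can move the choice probabilities, and the limit is inherited on average by the continuation rules.

\section{Two Alternatives}\label{sec:two}

In this section $X=\{x,y\}$ and $q_x=q_y=1/2$. For $k\ge1$ and integers $r$, put
\[
\alpha_k(r)\coloneqq2^{-k}\sum_{i\ge r}\binom ki,\qquad \beta_k(r)\coloneqq2^{-k}\binom{k-1}{r-1},
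\]
where binomial coefficients are zero outside their usual range. Let $H_k:[0,1]\to\RR$ be the piecewise linear function through the points $(\alpha_k(r),\beta_k(r))$ for $r=0,\dots,k+1$.

Call $d$ a \textit{$k$-count rule} if the indicator of $d(S)=x$ equals $f(c)$ for some $f:\{0,\dots,k\}\to\{0,1\}$, where $c$ is the number of $x$'s in $S|_k$. For such a rule only the interchange at $k$ can matter. It does so when $S(k)\ne S(k+1)$ and $S|_{k-1}$ contains $r-1$ copies of $x$, for some $r$ with $f(r)\ne f(r-1)$. Hence
\begin{equation}\label{eq:count}
\Omega(d)=\sum_{r:\,f(r)\ne f(r-1)}\beta_k(r).
\end{equation}
The TBS rule with $n_x=r$ and $n_y=k+1-r$ is the $k$-count rule that chooses $x$ when $c\ge r$. It has $\mu_x=\alpha_k(r)$ and $\Omega=\beta_k(r)$. So $H_k$ interpolates between the TBS rules.

\begin{theorem}\label{thm:two}
Suppose there are two equally frequent alternatives. Every stopping rule $d$ with horizon $k\ge1$ satisfies
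\[
\Omega(d)\ge H_k(\mu_x(d)).
\]
If $d$ is a choice rule, equality holds if and only if $d$ is a TBS rule with $n_x+n_y=k+1$.
\end{theorem}

\begin{proof}
We prove the inequality together with the following statement: equality holds exactly for the $k$-count rules whose $f$ is monotone, meaning nondecreasing or nonincreasing. A $k$-count choice rule has $f(0)=0$ and $f(k)=1$, so the theorem follows.

\medskip
\textit{Step 1: Properties of $H_k$.} We have $H_k(0)=H_k(1)=0$. Replacing $r$ by $k+1-r$ shows that $H_k(1-u)=H_k(u)$. On $[\alpha_k(r+1),\alpha_k(r)]$ the slope of $H_k$ is
\[
\frac{\binom{k-1}{r-1}-\binom{k-1}{r}}{\binom kr}=\frac{2r-k}{k}.
\]
So $H_k$ is concave, and its slope falls strictly at each interior breakpoint.

For $k\ge2$ and $h=H_k(u)$, we claim that $u\pm h\in[0,1]$ and
\begin{equation}\label{eq:pascal}
H_k(u)=\tfrac12\big[H_{k-1}(u+h)+H_{k-1}(u-h)\big].
\end{equation}
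Pascal's rule gives
\begin{gather*}
\alpha_k(r)+\beta_k(r)=\alpha_{k-1}(r-1),\qquad \alpha_k(r)-\beta_k(r)=\alpha_{k-1}(r),\\
\beta_k(r)=\tfrac12\big[\beta_{k-1}(r-1)+\beta_{k-1}(r)\big],
\end{gather*}
which is the claim at $u=\alpha_k(r)$. As $u$ moves from $\alpha_k(r)$ to $\alpha_k(r+1)$, each of $u\pm h$ either stays fixed or moves affinely between consecutive breakpoints of $H_{k-1}$. Both sides of \eqref{eq:pascal} are therefore affine on this interval, and the claim follows.

By \eqref{eq:count} and the symmetry of $H_k$, every $k$-count rule with monotone $f$ attains equality. When $k=1$, every rule is of this kind. We proceed by induction and take $k\ge2$.

\medskip
\textit{Step 2: The inequality.} Let $u=\mu_x(d)$ and $h=H_k(u)$. Write $\mu_x(d_x)=u+\Delta$ and $\mu_x(d_y)=u-\Delta$. If $|\Delta|>h$, Lemma \ref{lem:basic}(ii) gives $\Omega(d)\ge|\Delta|>h$. If $|\Delta|\le h$, then Lemma \ref{lem:basic}(i), the induction hypothesis, concavity and \eqref{eq:pascal} give
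\begin{align*}
\Omega(d)&\ge\omega_1(d)+\tfrac12\big[H_{k-1}(u+\Delta)+H_{k-1}(u-\Delta)\big]\\
&\ge\omega_1(d)+\tfrac12\big[H_{k-1}(u+h)+H_{k-1}(u-h)\big]=\omega_1(d)+h.
\end{align*}

\textit{Step 3: Equality.} Suppose $\Omega(d)=h$. By Step 2, $\omega_1(d)=0$ and both $d_x$ and $d_y$ attain equality at horizon $k-1$. By induction they are $(k-1)$-count rules with monotone functions. So $d$ is unchanged by the interchanges at $1,\dots,k-1$, and is a $k$-count rule. Its function $f$ is monotone on $\{0,\dots,k-1\}$ and on $\{1,\dots,k\}$.

Suppose $f$ is not monotone. Then it changes value exactly twice, between $0$ and $1$ and between $k-1$ and $k$. Thus $\Omega(d)=2^{1-k}$ by \eqref{eq:count}, and $u$ or $1-u$ equals $2^{1-k}$. But $H_k$ has slope $1$ on $[0,2^{-k}]$ and a smaller slope afterwards. Hence $h=H_k(2^{1-k})<2^{1-k}$, a contradiction.
\end{proof}

For example, let $k=2n-1$. Among all choice rules with horizon $k$ that choose $x$ and $y$ equally often, the race to $n$ appearances is the unique one with the least order effect. That effect is $2^{-k}\binom{k-1}{n-1}\sim1/\sqrt{2\pi k}$.

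\section{Many Alternatives}\label{sec:many}

\subsection{Gaussian partitions}

Let $\gamma$ be the standard Gaussian measure on $\RR^N$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The \textit{Gaussian perimeter} of a Borel set $A$ is
\[
\Per(A)\coloneqq\sup_\zeta\int_A\big(\operatorname{div}\zeta(\theta)-\langle\theta,\zeta(\theta)\rangle\big)\,d\gamma(\theta),
\]
where $\zeta$ ranges over smooth compactly supported vector fields with $|\zeta|\le1$. For a polyhedron it is the area of the boundary, weighted by the Gaussian density. The perimeter of a partition $(A_x)_{x\in X}$ is $\frac12\sum_x\Per(A_x)$.

For $c\in\RR^X$, the \textit{model partition} of $\RR^X$ has, up to a null set, the cells
\[
\{g:\ c_x+g_x<c_y+g_y\ \text{ for all }y\ne x\},\qquad x\in X.
\]
Let $\mathcal V$ be the set of probability vectors on $X$ with all entries positive. We use the following result of \citet{MN}.\footnote{See Theorem 1.1 and Lemmas 2.1 and 2.3 in the May 2018 version of arXiv:1805.10961.}

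\begin{mn}
For each $v\in\mathcal V$ there is a unique model partition whose cells have Gaussian measures $v$. Its perimeter $I(v)$ is continuous on $\mathcal V$. If $N\ge m-1$, every Borel partition of $\RR^N$ into $m$ cells with Gaussian measures $v$ has perimeter at least $I(v)$.
\end{mn}

We also need two standard facts. The first is
\begin{equation}\label{eq:mink}
\Per(A)\le\liminf_{\delta\downarrow0}\frac{\gamma(A^\delta)}{\delta},\qquad\text{where }A^\delta\coloneqq\{\theta\in A:\dist(\theta,A^c)<\delta\}.
\end{equation}
To see this, consider the Lipschitz function $\min\{1,\dist(\theta,A^c)/\delta\}$. It equals $\mathbf 1_A$ outside $A^\delta$, and its gradient has norm at most $\delta^{-1}\mathbf 1_{A^\delta}$ almost everywhere. Substitute it for $\mathbf 1_A$ in the integral defining $\Per(A)$, integrate by parts, and pass to the limit. The second fact is the local limit theorem for gamma distributions: as the shape parameter grows, the standardized density tends to $\varphi$ uniformly and in $L^1$.

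\subsection{The least order effect}

The frequencies enter our bound through
\[
\sigma^2\coloneqq\max_{x\ne y}\Big(\frac1{q_x}+\frac1{q_y}\Big).
\]

\begin{theorem}\label{thm:many}
Fix $X$, positive frequencies $q$, and $v\in\mathcal V$.
\begin{itemize}
\item[(i)] If $d_k$ is a stopping rule with horizon $k$ and $\mu(d_k)\to v$, then
\[
\liminf_{k\to\infty}\sqrt k\,\Omega(d_k)\ge\frac{2I(v)}{\sigma}.
\]
\item[(ii)] If $q$ is uniform or $m=2$, there are TBS rules $d_k$ with horizon $k$ such that $\mu(d_k)\to v$ and $\sqrt k\,\Omega(d_k)\to2I(v)/\sigma$.
\end{itemize}
\end{theorem}

Both parts use the usual Poisson description of $S$. Let each alternative $x$ arrive according to its own independent Poisson process of rate $q_x$. Let $\tau_1<\tau_2<\cdots$ be the merged arrival times, and let $S(j)$ be the alternative arriving at $\tau_j$. Then $S$ is i.i.d.\ with distribution $q$. The gaps $\tau_{j+1}-\tau_j$ are independent exponentials of mean one, and they are independent of $S$.

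\begin{lemma}\label{lem:race}
Let $d$ be the TBS rule with quotas $(n_x)$. Let $R_x$ be the time of the $n_x$-th arrival of $x$, and let $f_x$ be its density. Then, summing over unordered pairs of distinct alternatives,
\[
\Omega(d)=2\sum_{\{x,y\}}\int_0^\infty f_x(s)f_y(s)\prod_{z\ne x,y}\PP(R_z>s)\,ds.
\]
\end{lemma}

\begin{proof}
An interchange of $x$ and $y$ alters the choice exactly when no quota has been filled earlier and each of the two entries fills its own quota. Let $E_{xy}$ be the set of segments, possibly empty, with $n_x-1$ copies of $x$, $n_y-1$ copies of $y$, and fewer than $n_z$ copies of each other $z$. Then
\[
\Omega(d)=\sum_{\{x,y\}}2q_xq_y\sum_{j\ge0}\PP(S|_j\in E_{xy}).
\]
The time during which exactly $j$ arrivals have occurred has mean one and is independent of $S$. So the inner sum is the integral over $s$ of the probability that the segment observed by time $s$ lies in $E_{xy}$. That probability is $(f_x(s)/q_x)(f_y(s)/q_y)\prod_{z\ne x,y}\PP(R_z>s)$.
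\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Steps 1 to 4 prove (i), and Step 5 proves (ii). Fix an integer $B\ge2$ and a real number $\rho>0$. In Steps 1 to 3, $k$ is large and $o(1)$ refers to $k\to\infty$ with $B$ and $\rho$ fixed.

\medskip
\textit{Step 1: Gaussian coordinates for the arrivals.} Put
\[
L\coloneqq\frac k{B-1},\qquad \ell_x\coloneqq\Big\lceil\frac{q_x(k+2)}{B-1}\Big\rceil.
\]
We generate the arrivals of $x$ in consecutive blocks of $\ell_x$. Let $\psi_x$ be the increasing map that carries the standard normal distribution to the gamma distribution with shape $\ell_x$ and rate $q_x$. For nonzero $h=(h^1,\dots,h^{\ell})\in(\RR^2)^{\ell}$, put
\[
u_i(h)\coloneqq\frac{|h^1|^2+\dots+|h^i|^2}{|h|^2}.
\]
Take independent standard Gaussians $g_{x,b}\in\RR$ and $h_{x,b}\in(\RR^2)^{\ell_x}$ for $x\in X$ and $b\ge1$. Define
\[
t_{x,b,i}\coloneqq\sum_{b'<b}\psi_x(g_{x,b'})+\psi_x(g_{x,b})\,u_i(h_{x,b}),\qquad 1\le i\le\ell_x.
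\]
The squared length of a standard Gaussian in $\RR^2$ is exponential. For i.i.d.\ exponentials, the partial sums divided by the total are independent of the total. Hence the times $t_{x,b,i}$ form a Poisson process of rate $q_x$, independently across $x$. We use these processes to generate $S$ and $(\tau_j)$.

Let $\theta\in\RR^N$ collect the coordinates $g_{x,b}$ and $h_{x,b}$ with $b\le B$, so that $N\ge m$. Define the open set
\[
Q\coloneqq\big\{\theta:\ |g_{x,b}|<\rho\text{ and }|h_{x,b}|^2>\ell_x\text{ for all }x\text{ and all }b\le B\big\}.
\]
Since $|h_{x,b}|^2/\ell_x\to2$ in probability,
\begin{equation}\label{eq:Qc}
\gamma(Q^c)\le2mB(1-\Phi(\rho))+o(1).
\end{equation}
The length of a standard Gaussian in $\RR^{2\ell}$ has density $\ell^{\ell-1/2}e^{-\ell/2}/(2^{\ell-1}(\ell-1)!)$ at $\sqrt\ell$. By Stirling's formula this is $O((\sqrt e/2)^\ell)$, which tends to zero. At every point of $\partial Q$, some $|g_{x,b}|$ equals $\rho$ or some $|h_{x,b}|$ equals $\sqrt{\ell_x}$. Therefore
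\begin{equation}\label{eq:dQ}
\limsup_{\delta\downarrow0}\frac1\delta\,\gamma\{\theta:\dist(\theta,\partial Q)<\delta\}\le4mB\varphi(\rho)+o(1).
\end{equation}

\textit{Step 2: How fast the arrivals move.} Let $F$ be the standardized gamma distribution function with shape $\ell_x$. The function $s(g)\coloneqq(q_x\psi_x(g)-\ell_x)/\sqrt{\ell_x}$ satisfies $F(s(g))=\Phi(g)$. By the local limit theorem, $s(g)\to g$ and $s'(g)=\varphi(g)/F'(s(g))\to1$ uniformly on $[-\rho,\rho]$. Since $\ell_x\sim q_xL$, we have uniformly on that interval
\begin{equation}\label{eq:psi}
\psi_x(g)=(1+o(1))L,\qquad \psi_x'(g)^2=(1+o(1))\frac L{q_x}.
\end{equation}
Differentiation gives $|\nabla u_i(h)|^2=4u_i(1-u_i)/|h|^2\le1/|h|^2$. Thus, on $Q$ and for $b\le B$,
\[
|\nabla t_{x,b,i}|^2\le\sum_{b'\le b}\psi_x'(g_{x,b'})^2+\frac{\psi_x(g_{x,b})^2}{\ell_x}\le(B+1+o(1))\frac L{q_x}.
\]
Set $\Lambda\coloneqq\sigma\sqrt{(B+2)L}$. For large $k$, the difference of any two arrival times in the first $B$ blocks has a gradient of norm at most $2\Lambda$ on $Q$. If the two arrivals belong to different alternatives, the norm is at most $\Lambda$, because the two times depend on disjoint sets of coordinates.

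\medskip
\textit{Step 3: The order effect bounds a perimeter.} The first $B-1$ blocks of all the alternatives together contain at least $k+2$ arrivals. On $Q$, by \eqref{eq:psi}, these occur by time $(B-1+o(1))L$, while all arrivals in blocks beyond $B$ occur after time $(B-o(1))L$. So for large $k$ and $\theta\in Q$, the first $k+2$ arrivals lie in the first $B$ blocks and are determined by $\theta$.

For $\theta\in Q$, let $D(\theta)$ be the choice that $d_k$ makes from the first $k$ arrivals, with simultaneous arrivals ordered in a fixed way. For $\theta\notin Q$, let $D(\theta)$ be a fixed alternative. The sets $A_x\coloneqq D^{-1}(x)$ form a Borel partition of $\RR^N$, and
\begin{equation}\label{eq:vol}
|\gamma(A_x)-\mu_x(d_k)|\le\gamma(Q^c).
\end{equation}

Suppose $\theta\in\bigcup_xA_x^\delta$ and $\dist(\theta,\partial Q)\ge\delta$. There is a $\theta'$ with $|\theta-\theta'|<\delta$ and $D(\theta')\ne D(\theta)$. The open ball of radius $\delta$ around $\theta$ misses $\partial Q$, and $D$ is not constant on it. So the ball lies in $Q$, and Step 2 applies along the line from $\theta$ to $\theta'$.

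For $j\le k+1$, call gap $j$ \textit{short} if $\tau_{j+1}-\tau_j\le2\Lambda\delta$ at $\theta$. If gap $j$ is not short, the set of the first $j$ arrivals is the same at $\theta'$ as at $\theta$. Since the choice changes, some gap $j\le k$ is short. Suppose it is the only short gap among the first $k+1$. Then the first $k+1$ arrivals at $\theta'$ are those at $\theta$, in the same order except possibly for an interchange at $j$. Since the choice changes, this interchange takes place and $d_k(S)\ne d_k(\hat S^j)$. In particular $S(j)\ne S(j+1)$, so the sharper bound in Step 2 gives $\tau_{j+1}-\tau_j\le\Lambda\delta$.

The gaps are independent of $S$, so
\[
\PP\big(d_k(S)\ne d_k(\hat S^j)\text{ and }\tau_{j+1}-\tau_j\le\Lambda\delta\big)\le\omega_j(d_k)\Lambda\delta.
\]
Two or more of the first $k+1$ gaps are short with probability at most $(k+1)^2(2\Lambda\delta)^2$. The sets $A_x^\delta$ are disjoint, and hence
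\[
\sum_x\gamma(A_x^\delta)\le\Lambda\delta\,\Omega(d_k)+(k+1)^2(2\Lambda\delta)^2+\gamma\{\theta:\dist(\theta,\partial Q)<\delta\}.
\]
Divide by $\delta$ and let $\delta\downarrow0$ with $k$ fixed. By \eqref{eq:mink} and \eqref{eq:dQ},
\begin{equation}\label{eq:per}
\sum_x\Per(A_x)\le\sigma\sqrt{\frac{B+2}{B-1}}\ \sqrt k\,\Omega(d_k)+4mB\varphi(\rho)+o(1).
\end{equation}

\textit{Step 4: The lower bound.} Fix $B$ and $\varepsilon>0$. By \eqref{eq:Qc}, \eqref{eq:vol} and the continuity of $I$, we can choose $\rho$ so large that $4mB\varphi(\rho)<\varepsilon$ and, for all large $k$, the vector $(\gamma(A_x))_x$ lies in $\mathcal V$ and has $I$-value at least $I(v)-\varepsilon$. By the Multi-Bubble Theorem, the left side of \eqref{eq:per} is then at least $2I(v)-2\varepsilon$. So
\[
2I(v)-3\varepsilon\le\sigma\sqrt{\frac{B+2}{B-1}}\ \liminf_{k\to\infty}\sqrt k\,\Omega(d_k).
\]
Letting $\varepsilon\downarrow0$ and then $B\to\infty$ proves (i).

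\medskip
\textit{Step 5: TBS attains the bound.} Suppose $q$ is uniform or $m=2$. Then $1/q_x+1/q_y=\sigma^2$ for all $x\ne y$. For a standard Gaussian $g\in\RR^X$, put $Y_x\coloneqq c_x+g_x/\sqrt{q_x}$, and let $p_x$ be the density of $Y_x$. Partition $\RR^X$ according to which $Y_x$ is smallest. For uniform $q$ this is a model partition. For $m=2$ it is a pair of half-planes, and so a rotation of a model partition. In either case we can choose $c$ so that the cells have measures $v$, and the perimeter is then $I(v)$. After adding a constant to $c$, we may assume $\sum_xq_xc_x=0$.

The interface between the cells of $x$ and $y$ lies in the hyperplane $Y_x=Y_y$, and $|\nabla(Y_x-Y_y)|=\sigma$. Adding the Gaussian areas of the interfaces gives
\begin{equation}\label{eq:I}
I(v)=\sigma\sum_{\{x,y\}}\int_\RR p_x(s)p_y(s)\prod_{z\ne x,y}\PP(Y_z>s)\,ds.
\end{equation}

For large $k$, choose positive integers $n_x=q_x(k+c_x\sqrt k)+O(1)$ with $1+\sum_x(n_x-1)=k$. Let $d_k$ be the TBS rule with these quotas. The time $R_x$ is gamma distributed, with mean $k+c_x\sqrt k+O(1)$ and variance asymptotic to $k/q_x$. Hence the density of $(R_x-k)/\sqrt k$ tends to $p_x$ uniformly and in $L^1$. The $R_x$ are independent and the smallest determines the choice, so $\mu(d_k)\to v$. The same change of variables in Lemma \ref{lem:race}, together with \eqref{eq:I}, gives $\sqrt k\,\Omega(d_k)\to2I(v)/\sigma$.
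\end{proof}

\subsection{Some remarks}

For two alternatives the constant in Theorem \ref{thm:many} is $2\sqrt{q_xq_y}\,\varphi(\Phi^{-1}(v_x))$. For uniform $q$ and uniform $v$, take $c=0$ in \eqref{eq:I}. Integration by parts gives
\begin{equation}\label{eq:em}
e_m=m\int s\,\varphi(s)\Phi(s)^{m-1}\,ds=m(m-1)\int\varphi(s)^2\Phi(s)^{m-2}\,ds,
\end{equation}
so the constant is $e_m/\sqrt m$. It is attained by TBS rules with equal quotas.

Now consider the \textit{plurality rule}, which chooses the most frequent alternative in $S|_k$ and breaks ties by a fixed priority order. By symmetry, and since ties have vanishing probability, its choice probabilities tend to $1/m$ when $q$ is uniform. The following result is proved in the Appendix.

\begin{proposition}\label{prop:plur}
For fixed $m\ge3$ and uniform $q$, the order effect of the plurality rule is asymptotic to $\frac{2(m-1)}m\cdot\frac{e_m}{\sqrt{mk}}$.
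\end{proposition}

The excess comes from alternatives that have no chance of being chosen. Suppose $x$ and $y$ are level near the end of the sample and $z$ is far behind. Under plurality, interchanging $x$ with $z$ can push $x$ out of the sample and hand the choice to $y$. Under TBS the DM simply waits one more period, and only an interchange of the two contenders can matter.

\section{Expected Stopping Times}\label{sec:time}

A DM may accept a long horizon provided that she usually stops early. Let $\bar k(d)\coloneqq\EE\,k_d(S)$. Let $V(d)\coloneqq1-\sum_x\mu_x(d)^2$ be the probability that two independent sequences lead to different choices, and let $q_{\min}\coloneqq\min_xq_x$. The next result is also proved in the Appendix.

\begin{theorem}\label{thm:time}
For any positive frequencies $q$, every stopping rule $d$ satisfies
\[
\Omega(d)^2\,\bar k(d)\ \ge\ \frac{q_{\min}}3\Big(\frac m{m-1}\Big)^2V(d)^3.
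\]
\end{theorem}

In particular, every nonconstant stopping rule has a positive order effect. Take two alternatives that are equally frequent and equally often chosen. To bring the order effect down to $\varepsilon$, the DM must inspect at least $1/(12\varepsilon^2)$ entries on average. By Section \ref{sec:two}, TBS achieves this while never inspecting more than $(1+o(1))/(2\pi\varepsilon^2)$ entries. In this case, as $\varepsilon\to0$, no rule can save even half of the time that TBS takes.

\section{Related Literature and Concluding Remarks}\label{sec:lit}

Order dependence in choice from lists was formalized by \citet{RS}. The closest result in economics that we know is that of \citet{Salant}, who shows that procedures simpler than utility maximization, as measured by the number of states of an automaton, must display framing effects. \citet{Wilson} derives order effects from optimal behavior under bounded memory. These papers explain why order effects arise and what form they take. We place no restriction on memory and bound the size of the effect that stopping alone produces. The framework, the TBS rule and the operations $\hat S^j$ and $\tilde S^j$ come from \citet{BC}.

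The TBS rule is known in other fields. With equal quotas it is the inverse sampling procedure of \citet{CS}, and with Poisson arrivals it is the counter race of mathematical psychology \citep{TA}. The gamma representation and the Gaussian limit of its choice probabilities, which we used in Step 5, are known; see \citet{Popov} for a recent account. We are not aware of earlier work showing that it minimizes sensitivity to order.

Theorem \ref{thm:two} is an edge-isoperimetric inequality in which the edges are interchanges. When the edges change a single entry instead, subcubes minimize the edge boundary \citep{H64} and Hamming balls minimize the vertex boundary \citep{H66}. Induction on one coordinate with a concave profile is a familiar method, used for example by \citet{Bobkov}. Lemma \ref{lem:basic} is what makes it available for interchanges. Influences of adjacent transpositions within voters' rankings appear in \citet{IKM}.

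Majority and plurality have been linked to Gaussian partitions through noise stability \citep{MOO,IM}. That link assumes that every coordinate has small influence, whereas Theorem \ref{thm:many} compares all rules with a given horizon and limiting choice probabilities. Its geometric input is entirely due to \citet{MN}. Transporting Gaussian isoperimetry along a Lipschitz map is classical \citep{Ledoux}, as is the quantile coupling of block sums \citep{KMT}. Our contribution is the reduction from the order effect to Gaussian perimeter, with a constant that TBS attains in the cases of Theorem \ref{thm:many}(ii).

Three questions remain open. For three or more equally frequent alternatives, we do not know whether TBS is exactly optimal at finite horizons. For three or more alternatives with unequal frequencies, we have a lower bound but have not identified the optimal rules. Finally, we do not know the best constant in Theorem \ref{thm:time}.

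\section*{Appendix: Omitted Proofs}

\begin{center}\textsc{Proof of Proposition \ref{prop:plur}}\end{center}

Only the interchange at $k$ matters. So the order effect is the probability that completing $S|_{k-1}$ by $a$ and by $a'$ gives different choices, where $a$ and $a'$ are uniform and independent of each other and of $S|_{k-1}$.

Let $N_z$ be the number of copies of $z$ in $S|_{k-1}$. Call $z$ a \textit{contender} if $N_z\ge\max_wN_w-1$. Only contenders can be chosen. For distinct $x,y,z$, the pair $(N_x-N_y,N_x-N_z)$ is the position of a nondegenerate two-dimensional lattice random walk. By the local limit theorem, there are three or more contenders with probability $O(1/k)$.

Suppose the contenders are exactly $x$ and $y$, and $x$ has priority. Let $\xi$ equal $1$ at $x$, $-1$ at $y$ and $0$ elsewhere. The completion $a$ leads to $x$ exactly when $N_x-N_y+\xi(a)\ge0$. So $a$ and $a'$ lead to different choices for exactly $|\xi(a)-\xi(a')|$ values of $N_x-N_y$, all of them in $\{-1,0\}$. Moreover,
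\[
\EE|\xi(a)-\xi(a')|=\frac{2\cdot2+4(m-2)}{m^2}=\frac{4(m-1)}{m^2}.
\]

Fix $s\in\{-1,0\}$. Since $m\ge3$, the walk $N_x-N_y$ is aperiodic, and
\[
\PP(N_x-N_y=s)\sim\sqrt{\frac m{4\pi k}}=\sqrt{\frac mk}\int\varphi^2.
\]
By the multinomial local limit theorem, conditionally on this event, the differences $\sqrt{m/k}\,(N_z-N_x)$ converge jointly in distribution to the differences $g_z-g_x$ of independent standard normals conditioned on $g_x=g_y$. Hence
\[
\PP(N_x-N_y=s\text{ and the contenders are }x,y)\sim\sqrt{\frac mk}\int\varphi^2\Phi^{m-2}.
\]
Summing over pairs and using \eqref{eq:em}, the order effect is asymptotic to
\[
\binom m2\frac{4(m-1)}{m^2}\sqrt{\frac mk}\ \frac{e_m}{m(m-1)}=\frac{2(m-1)}m\cdot\frac{e_m}{\sqrt{mk}}.
\]
This proves the proposition. \qed

\begin{center}\textsc{Proof of Theorem \ref{thm:time}}\end{center}

\textit{Step 1:} We show that
\begin{equation}\label{eq:V}
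V(d)-\sum_aq_aV(d_a)\le\frac{\Omega(d)^2}{q_{\min}}.
\end{equation}
Put $C_{ax}\coloneqq q_a(\mu_x(d_a)-\mu_x(d))$. The left side of \eqref{eq:V} equals $\sum_{a,x}C_{ax}^2/q_a$. All rows and columns of $C$ sum to zero. If one entry equals $s$, then the rest of its row sums to $-s$, the rest of its column sums to $-s$, and the remaining entries sum to $s$. So no entry exceeds $\frac14\sum_{a,x}|C_{ax}|$ in absolute value. Lemma \ref{lem:basic}(ii) gives $\sum_{a,x}|C_{ax}|\le2\Omega(d)$. Thus $\sum_{a,x}C_{ax}^2\le\Omega(d)^2$, and \eqref{eq:V} follows.

\medskip
\textit{Step 2:} Define $\lambda>0$ by $\lambda^3(1-1/m)^2=q_{\min}/3$, and put $W(d)\coloneqq\Omega(d)^{2/3}\bar k(d)^{1/3}$. The theorem says that $W(d)\ge\lambda V(d)$. By the Reduction Lemma we may use induction on the horizon. Constant rules have $V(d)=0$, so let $d$ be nonconstant, and write $\Omega,\bar k,V,W$ for its values.

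We have $\bar k=1+\sum_aq_a\bar k(d_a)$. H\"older's inequality and Lemma \ref{lem:basic}(i) give
\[
\sum_aq_aW(d_a)\le\Omega^{2/3}(\bar k-1)^{1/3}\le W\Big(1-\frac1{3\bar k}\Big).
\]
By the induction hypothesis and \eqref{eq:V}, the left side is at least $\lambda V-\lambda\Omega^2/q_{\min}$. Since $\Omega^2=W^3/\bar k$, we obtain
\[
\lambda V\le W-\frac W{\bar k}\Big(\frac13-\frac{\lambda W^2}{q_{\min}}\Big).
\]
Suppose $W<\lambda V$. As $V\le1-1/m$, we have $\lambda W^2\le\lambda^3(1-1/m)^2=q_{\min}/3$. The bracket is then nonnegative, so $\lambda V\le W$, a contradiction. \qed

\begin{thebibliography}{99}\small

\bibitem[Bhardwaj and Chatterjee(2026)]{BC} Bhardwaj, B. and S. Chatterjee (2026): ``Decisions over Sequences: Computability and Choice,'' arXiv preprint, first posted March 2022, version of June 2026.

\bibitem[Bobkov(1997)]{Bobkov} Bobkov, S. G. (1997): ``An Isoperimetric Inequality on the Discrete Cube, and an Elementary Proof of the Isoperimetric Inequality in Gauss Space,'' \textit{Annals of Probability}, 25, 206--214.

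\bibitem[Cacoullos and Sobel(1966)]{CS} Cacoullos, T. and M. Sobel (1966): ``An Inverse Sampling Procedure for Selecting the Most Probable Event in a Multinomial Distribution,'' in \textit{Multivariate Analysis}, ed. P. R. Krishnaiah, Academic Press.

\bibitem[Harper(1964)]{H64} Harper, L. H. (1964): ``Optimal Assignments of Numbers to Vertices,'' \textit{Journal of the Society for Industrial and Applied Mathematics}, 12, 131--135.

\bibitem[Harper(1966)]{H66} Harper, L. H. (1966): ``Optimal Numberings and Isoperimetric Problems on Graphs,'' \textit{Journal of Combinatorial Theory}, 1, 385--393.

\bibitem[Isaksson et al.(2012)]{IKM} Isaksson, M., G. Kindler and E. Mossel (2012): ``The Geometry of Manipulation: A Quantitative Proof of the Gibbard--Satterthwaite Theorem,'' \textit{Combinatorica}, 32, 221--250.

\bibitem[Isaksson and Mossel(2012)]{IM} Isaksson, M. and E. Mossel (2012): ``Maximally Stable Gaussian Partitions with Discrete Applications,'' \textit{Israel Journal of Mathematics}, 189, 347--396.

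\bibitem[Koml\'os et al.(1975)]{KMT} Koml\'os, J., P. Major and G. Tusn\'ady (1975): ``An Approximation of Partial Sums of Independent RV's, and the Sample DF. I,'' \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 32, 111--131.

\bibitem[Ledoux(2001)]{Ledoux} Ledoux, M. (2001): \textit{The Concentration of Measure Phenomenon}, American Mathematical Society.

\bibitem[Milman and Neeman(2022)]{MN} Milman, E. and J. Neeman (2022): ``The Gaussian Double-Bubble and Multi-Bubble Conjectures,'' \textit{Annals of Mathematics}, 195, 89--206.

\bibitem[Mossel et al.(2010)]{MOO} Mossel, E., R. O'Donnell and K. Oleszkiewicz (2010): ``Noise Stability of Functions with Low Influences: Invariance and Optimality,'' \textit{Annals of Mathematics}, 171, 295--341.

\bibitem[Popov(n.d.)]{Popov} Popov, V. (n.d.): ``A Poisson Count Race as a Generative Bridge Between Logit and Probit Choice,'' draft, University of Zurich.

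\bibitem[Rubinstein and Salant(2006)]{RS} Rubinstein, A. and Y. Salant (2006): ``A Model of Choice from Lists,'' \textit{Theoretical Economics}, 1, 3--17.

\bibitem[Salant(2011)]{Salant} Salant, Y. (2011): ``Procedural Analysis of Choice Rules with Applications to Bounded Rationality,'' \textit{American Economic Review}, 101, 724--748.

\bibitem[Townsend and Ashby(1983)]{TA} Townsend, J. T. and F. G. Ashby (1983): \textit{The Stochastic Modeling of Elementary Psychological Processes}, Cambridge University Press.

\bibitem[Wilson(2014)]{Wilson} Wilson, A. (2014): ``Bounded Memory and Biases in Information Processing,'' \textit{Econometrica}, 82, 2257--2294.

\end{thebibliography}

\end{document}
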